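# The range of validity of the asymptotic mean squared error of Tchebycheffian L-smoothing splines

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find how far the Green function formula for the mean squared error of an L-smoothing spline holds uniformly over all Tchebycheffian operators of order $m$ that annihilate constants. No bounds are placed on their coefficients. Let $\kappa$ bound the diagonal of the Green function, and let $\gamma=1,\ 3/2,\ 2$ for $m=1$, $m=2$, $m\geqslant3$ respectively. For $600m^2\leqslant\kappa\leqslant(n/14)^{1/\gamma}$, the worst normalized error of the formula is of order $\kappa^\gamma/n$ for $n$ equally spaced knots, and no $n$ distinct knots give a smaller order. For $m\geqslant2$ and any $n\geqslant m^3$ distinct knots, there are operators with $\kappa=O(n^{1/\gamma})$ whose splines have arbitrarily large integrated variance.

**Keywords:** Equivalent kernel; Green function; Tchebycheffian spline; discrepancy; lower bound.

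## 1. Introduction

Suppose that we observe

$$y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

at distinct knots $0\leqslant t_1<\dots<t_n\leqslant1$. Here $g$ belongs to the Sobolev space $H^m=H^m[0,1]$, $n\geqslant m$, and the errors are uncorrelated with mean zero and variance $\sigma^2>0$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,1]$. Put $\langle f,h\rangle_n=n^{-1}\sum f(t_i)h(t_i)$, with seminorm $\|\cdot\|_n$. For a differential operator $L$ of order $m$, the L-smoothing spline is

$$\hat g=\arg\min_{f\in H^m}\big\{\|y-f\|_n^2+\|Lf\|^2\big\}.\tag{1}$$

It has the form $\hat g(t)=n^{-1}\sum W(t,t_i)y_i$.

Let $G$ be the Green function of $L^*L+I$ under the natural boundary conditions, and write $G_t=G(t,\cdot)$, $W_t=W(t,\cdot)$. With $F_n$ the empirical distribution function of the knots, put

$$d_1=\int_0^1|F_n(t)-t|\,\mathrm dt,\qquad d_\infty=\sup_t|F_n(t)-t|.$$

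Abramovich (1993) identified $G$ as the asymptotic form of $W$ when $d_1\to0$. From this he obtained the approximation

$$\mathrm{AMSE}(t)=\langle LG_t,Lg\rangle^2+\frac{\sigma^2}{n}\|G_t\|^2\tag{2}$$

to the mean squared error $\mathrm{MSE}(t)$ of $\hat g(t)$. The smoothing parameter in (1) is part of $L$, so $L$ has to change with $n$. His condition on the knots does not mention $L$, and one may ask to what extent the conclusion is uniform in the operator.

For multiples of $D^m$ the approximation is well understood (Speckman, 1981; Cox, 1983; Silverman, 1984; Nychka, 1995), also uniformly in the multiplier (Eggermont and LaRiccia, 2006). Abramovich and Grinshtein (1999) treat variable coefficients and L-splines by the WKB method, and Wang, Du and Shen (2013) give error bounds for a fixed smooth weight in the penalty. These analyses depend on the regularity of the coefficients. Bounds that use only the diagonal of a reproducing kernel are known in sampling discretization (Cohen, Davenport and Leviatan, 2013; Limonova and Temlyakov, 2022). There, however, the function space is fixed before the points are drawn or chosen, whereas here one design has to serve all operators.

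We consider the class $\mathscr T_m$ of Tchebycheffian operators (see Kimeldorf and Wahba, 1971) that annihilate constants:

$$L=\rho_mD\rho_{m-1}D\cdots\rho_1D,$$

where the $\rho_j$ are arbitrary strictly positive $C^\infty$ functions on $[0,1]$. The class contains every $\rho D^m$ and every $kD\prod(D-\alpha_j)$ with $k>0$ and real $\alpha_j$. For $m\leqslant2$ it contains all smooth operators with positive leading coefficient and $L1=0$.

Since $\|G_t\|^2+\|LG_t\|^2=G(t,t)$, the largest value of (2) over $\|Lg\|^2\leqslant\sigma^2/n$ is $\sigma^2G(t,t)/n$. We therefore put

$$\kappa(L)=\max_tG(t,t),$$

which is of order $1/h$ for $L=h^mD^m$, $h\leqslant 1$. We define the *normalized error* $R(L)$ of formula (2) as the least number such that

$$|\mathrm{MSE}(t)-\mathrm{AMSE}(t)|\leqslant R(L)\,G(t,t)\Big(\frac{\sigma^2}{n}+\|Lg\|^2\Big)\quad\text{for all }t\text{ and all }g\in H^m.\tag{3}$$

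Throughout,

$$\gamma=1\ \text{ if }m=1,\qquad\gamma=\tfrac32\ \text{ if }m=2,\qquad\gamma=2\ \text{ if }m\geqslant3.$$

In Section 2 we show that $R(L)\to0$ for $L\in\mathscr T_m$ as soon as $\kappa(L)^\gamma d_\infty\to0$ or $\kappa(L)^{\gamma+1}d_1\to0$. In Section 3 we construct examples showing that neither exponent can be lowered, and that no design improves on the order attained by equal spacing. Thus, within $\mathscr T_m$ and for equally spaced knots, (2) is reliable when the error $\sigma^2\kappa(L)/n$ that it predicts is $o(n^{-1/3})$ for $m=2$, or $o(n^{-1/2})$ for $m\geqslant3$. At constant multiples of these rates it can be arbitrarily wrong, whatever the knots.

## 2. The equivalent kernel, uniformly in the operator

Give $H^m$ the inner product $\langle f,h\rangle_L=\langle f,h\rangle+\langle Lf,Lh\rangle$. Its reproducing kernel is $G$, so

$$\kappa(L)=\max_{f\neq0}\|f\|_\infty^2/\|f\|_L^2.$$

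In this section $L\in\mathscr T_m$ and $\kappa=\kappa(L)$. We begin with three lemmas that bound the total variation $V(f)=\int|f'|$ without reference to the coefficients of $L$.

**Lemma 1.** *If $m=1$, then $V(f^2)\leqslant8\kappa\|f\|_L^2$.*

**Proof.** Write $L=\rho D$. Let $u_0,u_1$ be positive solutions of $(\rho^2u')'=u$ with $u_0'(0)=u_1'(1)=0$. The functions $p=\rho^2u_0'/u_0$ and $q=-\rho^2u_1'/u_1$ are nonnegative, and the jump condition for the Green function gives $p+q=1/G(t,t)\geqslant1/\kappa$.

Put $X=\|fp/\rho\|$. Since $p'=1-p^2/\rho^2$ and $p(0)=0$, integration by parts gives

$$X^2=\|f\|^2-p(1)f(1)^2+2\int ff'p\leqslant\|f\|^2+2X\|Lf\|.$$

Hence $X\leqslant2\|f\|_L$ and $\int|ff'|p\leqslant2\|f\|_L^2$. By symmetry the same holds for $q$. Therefore $V(f^2)\leqslant2\kappa\int|ff'|(p+q)\leqslant8\kappa\|f\|_L^2$. □

**Lemma 2.** *If $m=2$, then $V(f)\leqslant2\kappa\|f\|_L$.*

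**Proof.** By density we may take $f$ to be a nonconstant polynomial. Let $0=z_0<\dots<z_K=1$ consist of the endpoints and the interior zeros of $f'$. For $c\in\mathbb R^{K+1}$, let $f_c$ be the function that equals $c_i$ at $z_i$ and is an affine function of $f$ on each $[z_{i-1},z_i]$.

Both one-sided derivatives of $f_c$ vanish at the interior $z_i$, so $f_c\in H^2$. Moreover $\|f_c\|_L^2=c'\Omega c$, where $\Omega$ is tridiagonal and positive definite, and

$$s_i^2:=(\Omega^{-1})_{ii}=\max_{c\ne0}c_i^2/c'\Omega c\leqslant\kappa .$$

A normal vector with precision matrix $\Omega$ is a Markov chain. Let $r_i$ be the correlation of its coordinates $i-1$ and $i$, and put $x_i=c_i/s_i$. Factorizing the density gives

$$c'\Omega c=x_0^2+\sum_{i=1}^K\frac{(x_i-r_ix_{i-1})^2}{1-r_i^2}=\frac{x_0^2+x_K^2}{2}+\sum_{i=1}^Kq_i(x_{i-1},x_i),$$

where

$$q_i(x,y)=\frac{(1+r_i^2)(x^2+y^2)-4r_ixy}{2(1-r_i^2)}.$$

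Each $q_i$ is positive definite with determinant $1/4$, whatever the value of $r_i$. So $|\det(u,v)|\leqslant2\{q_i(u)q_i(v)\}^{1/2}$ for all $u,v\in\mathbb R^2$. Taking $u_i=(1/s_{i-1},1/s_i)$ and $v_i=(f(z_{i-1})/s_{i-1},f(z_i)/s_i)$, we get

$$|f(z_i)-f(z_{i-1})|\leqslant2\kappa\{q_i(u_i)q_i(v_i)\}^{1/2}.$$

Both $1$ and $f$ are of the form $f_c$. Summing and using the Cauchy–Schwarz inequality gives $V(f)\leqslant2\kappa\|1\|_L\|f\|_L$, and $\|1\|_L=1$. □

The next lemma uses the theorem of Hobby and Rice (1965): for any $r$ integrable functions on $[0,1]$, there is a function with values $\pm1$ and at most $r$ sign changes that is orthogonal to all of them. Comparison with such sign patterns is familiar from the theory of $n$-widths (Pinkus, 1985).

**Lemma 3.** *For every $m$, $V(f)\leqslant7\nu\kappa^{1/2}\|f\|_L$, where $\nu=\int G(t,t)\,\mathrm dt\leqslant\kappa$.*

**Proof.** Let $0=\mu_1=\dots=\mu_m<\mu_{m+1}\leqslant\cdots$ be the eigenvalues of $L^*L$, with orthonormal eigenfunctions $\varphi_j$. Let $k$ of them be at most $1$. Since $\nu=\sum(1+\mu_j)^{-1}$, we have $k\leqslant2\nu$.

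Choose $\theta$ with values $\pm1$ and at most $k-m$ sign changes such that

$$\int\theta\,|Lf|\,L\varphi_j=0,\qquad m<j\leqslant k.$$

Let $u$ be the solution of $Lu=\theta|Lf|$ that is orthogonal to the null space of $L$. As $\mu_j\langle u,\varphi_j\rangle=\langle Lu,L\varphi_j\rangle$, it is orthogonal to $\varphi_1,\dots,\varphi_k$. Thus $\|u\|\leqslant\|Lu\|=\|Lf\|$, and $\|u\|_L^2\leqslant2\|f\|_L^2$.

For $h=u\pm f$ we have $\theta Lh\geqslant0$. Hence $\rho_{m-1}D\cdots\rho_1Dh$ has at most $k-m+1$ monotone pieces. A continuous function with $p$ monotone pieces has at most $p$ sign changes, so an integral of it against a positive weight has at most $p+1$ monotone pieces. After $m-1$ such steps we find that $h$ has at most $k$ monotone pieces. Therefore $V(h)\leqslant2k\kappa^{1/2}\|h\|_L$.

Since $2f=(u+f)-(u-f)$,

$$V(f)\leqslant k\kappa^{1/2}\big(\|u+f\|_L+\|u-f\|_L\big)\leqslant2\sqrt3\,k\kappa^{1/2}\|f\|_L\leqslant7\nu\kappa^{1/2}\|f\|_L.\qquad\square$$

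As $V(f^2)\leqslant2\|f\|_\infty V(f)$, the three lemmas give, for every $m$,

$$V(f^2)\leqslant14\kappa^\gamma\|f\|_L^2.\tag{4}$$

**Lemma 4.** *If $\varphi$ is absolutely continuous and $0\leqslant\varphi\leqslant B$, then*

$$\Big|\int\varphi\,\mathrm dF_n-\int_0^1\varphi\Big|\leqslant\min\big\{d_\infty V(\varphi),\ (8BV(\varphi)d_1)^{1/2}\big\}.$$

**Proof.** The difference equals $-\int(F_n(t)-t)\varphi'(t)\,\mathrm dt$. This gives the first bound, which is Koksma's inequality.

For the second, put $\varphi^+(t)=\max_s\{\varphi(s)-\ell|t-s|\}$. This function is $\ell$-Lipschitz and majorizes $\varphi$. The maximum is attained within $B/\ell$ of $t$, so $\int(\varphi^+-\varphi)\leqslant2BV(\varphi)/\ell$. Hence

$$\int\varphi\,\mathrm dF_n\leqslant\int\varphi^++\ell d_1\leqslant\int\varphi+2BV(\varphi)/\ell+\ell d_1.$$

Minimize over $\ell>0$, and repeat the argument for $B-\varphi$. □

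We now pass from quadrature to kernels by a standard perturbation argument (compare Eggermont and LaRiccia, 2006). Define a self-adjoint operator $T$ on $H^m$ by $\langle Tf,h\rangle_L=\langle f,h\rangle_n-\langle f,h\rangle$. By (4) and Lemma 4 with $\varphi=f^2$, its norm is at most

$$\eta=\min\big\{14\kappa^\gamma d_\infty,\ 11(\kappa^{\gamma+1}d_1)^{1/2}\big\}.\tag{5}$$

Suppose that $\eta\leqslant1/2$, so that $\|(I+T)^{-1}-I\|\leqslant2\eta\leqslant1$.

By the normal equations of (1), $W$ is the reproducing kernel of $\langle f,h\rangle_n+\langle Lf,Lh\rangle$. Thus $(I+T)W_t=G_t$, and

$$\|W_t-G_t\|_L\leqslant2\eta\,G(t,t)^{1/2}.\tag{6}$$

The variance of $\hat g(t)$ is $\sigma^2\|W_t\|_n^2/n$. We have $\|W_t\|_n^2=W(t,t)-\|LW_t\|^2$ and $\|G_t\|^2=G(t,t)-\|LG_t\|^2$. By (6), these differ by at most $(2\eta+6\eta)G(t,t)$.

Up to sign, the exact and the asymptotic bias are

$$b_n(t)=g(t)-\langle W_t,g\rangle_n=\langle LW_t,Lg\rangle,\qquad b(t)=g(t)-\langle G_t,g\rangle=\langle LG_t,Lg\rangle.$$

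So (6) gives $|b_n(t)^2-b(t)^2|\leqslant6\eta G(t,t)\|Lg\|^2$. Also $\langle(I+T)b_n,h\rangle_L=\langle Lg,Lh\rangle=\langle b,h\rangle_L$ for all $h$. It follows that $\|b\|_L\leqslant\|Lg\|$ and $\|b_n-b\|_L\leqslant2\eta\|Lg\|$, whence $\int|b_n^2-b^2|\leqslant6\eta\|Lg\|^2$. Collecting these bounds, we obtain:

**Theorem 1.** *Let $L\in\mathscr T_m$, and suppose that $\eta$ in (5) is at most $1/2$. Then*

$$|W(t,s)-G(t,s)|\leqslant2\eta\{G(t,t)G(s,s)\}^{1/2},\qquad R(L)\leqslant8\eta,$$

*and*

$$\int_0^1|\mathrm{MSE}(t)-\mathrm{AMSE}(t)|\,\mathrm dt\leqslant8\eta\Big(\frac{\sigma^2\nu}{n}+\|Lg\|^2\Big).$$

*In particular, if $t_i=(i-\frac12)/n$ and $\kappa^\gamma\leqslant n/14$, then $R(L)\leqslant56\kappa^\gamma/n$.* □

## 3. Lower bounds for the error of the asymptotic formula

Our examples contain a function that is hardly penalized and lives between the knots. Formula (2) treats it as observed, although the data do not see it. The first lemma measures the resulting error.

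**Lemma 5.** *Suppose that $\kappa(L)\leqslant\kappa$ and $R(L)\leqslant1$. For any $e\in H^m$ and measurable $J\subset[0,1]$,*

$$\frac{\|e\|^4}{\|e\|_L^2}\leqslant R(L)\,\kappa\,|J|\,\|Le\|^2+\int_{J^c}e^2+2(2\kappa)^{1/2}\|e\|_\infty\|e\|_n.$$

**Proof.** Let $b_n$ and $b$ be the biases for $g=e$. Taking $g=0$ in (3) gives $\|W_t\|_n^2\leqslant2\kappa$. Taking large multiples of $e$ gives $b_n^2-b^2\leqslant R(L)\kappa\|Le\|^2$. Also $e^2\leqslant b_n^2+2|e|\,\|W_t\|_n\|e\|_n$. Using these bounds on $J$, and $e^2-b^2\leqslant e^2$ off $J$, we see that $\int(e^2-b^2)$ is at most the right-hand side.

The function $u=e-b$ satisfies $\langle u,h\rangle_L=\langle e,h\rangle$ for all $h$. Hence

$$\int(e^2-b^2)=2\|u\|_L^2-\|u\|^2\geqslant\|u\|_L^2\geqslant\frac{\langle u,e\rangle_L^2}{\|e\|_L^2}=\frac{\|e\|^4}{\|e\|_L^2}.\qquad\square$$

Say that the design has *$N$ holes of length $w$* if there are disjoint closed intervals $J_1<\dots<J_N$ of length $w$ that contain no knot, and whose complement in $[0,1]$ consists of intervals $P_0,\dots,P_N$ of length at least $1/(5N)$.

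**Lemma 6.** *For $1\leqslant N\leqslant n$, every design has $N$ holes of length $1/(20n)$.*

**Proof.** Divide $[0,1]$ into $4N+1$ equal intervals. At least $N$ of the $2N$ even-numbered ones contain at most $n/N$ knots. Each of these contains an open interval without knots of length at least $\{(4N+1)(n/N+1)\}^{-1}\geqslant1/(10n)$. Place the holes inside $N$ of them. Every $P_j$ then contains an odd-numbered interval. □

For the next two lemmas let $N\geqslant m\geqslant2$. Put $N^*=N^2$ if $m=2$, and $N^*=N$ if $m\geqslant3$.

We need a symmetric concave function $\psi$ on $[0,1]$ with $\psi(0)=\psi(1)=0$ and $\psi(\frac12)=1$. Write $A=\psi'(0)\geqslant2$. For $m=2$ take $\psi(s)=1-|2s-1|$. For $m\geqslant3$ take $\psi''=-\omega$, where $\omega(x)$ is a multiple of $\exp(\tau\cos2\pi x)$. Then

$$A=\int_0^{1/2}\omega(x)\,\mathrm dx\Big/\int_0^{1/2}x\,\omega(x)\,\mathrm dx\to\infty\qquad\text{as }\tau\to\infty,$$

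and we fix $\tau$ so that $A^2\geqslant N$. This freedom to make $A$ large is what separates $m\geqslant3$ from $m=2$.

Let $\Sigma$ be the space of functions on $[0,N]$ of the form

$$\Phi(j-1+s)=(1-s)u_{j-1}+su_j+a_j\psi(s),\qquad0\leqslant s\leqslant1,\quad1\leqslant j\leqslant N,$$

whose derivative is continuous at the interior integers. This condition means that

$$A(a_j+a_{j+1})=2u_j-u_{j-1}-u_{j+1},\qquad1\leqslant j<N.\tag{7}$$

With $p=m-2$ and $\Delta$ the forward difference, put

$$Q(\Phi)=\frac1{N-p}\sum_{j=1}^{N-p}\big(2^{-p}\Delta^pa_j\big)^2.$$

Let $\Psi\in\Sigma$ be given by $u_j=0$, $a_j=(-1)^j$, so that $Q(\Psi)=1$. It is an analogue of the Euler spline (Schoenberg, 1973).

Given $N$ holes of length $w$, let $\chi_\infty$ equal $j$ on $P_j$ and $j-\frac12$ on $J_j$. Choose smooth maps $\chi_l$ of $[0,1]$ onto $[0,N]$, with $\chi_l'>0$, that converge to $\chi_\infty$ at all its points of continuity. These points include the knots. Note that $\Psi\circ\chi_\infty$ equals $\pm1$ on the holes and vanishes elsewhere.

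**Lemma 7.** *Fix $\beta\geqslant0$. For all sufficiently large $l$ and all $\Phi\in\Sigma$,*

$$\|\Phi\|_\infty^2\leqslant\Big(297N^*+\frac1{\beta+Nw}\Big)\big(\|\Phi\circ\chi_l\|^2+\beta Q(\Phi)\big).$$

**Proof.** We have $\|\Phi\circ\chi_\infty\|^2=U+H$, where $U=\sum|P_j|u_j^2$ and $H=w\sum\Phi(j-\frac12)^2$. Thus $\sum u_j^2\leqslant5NU$. By (7), any two of the numbers $(-1)^ja_j$ differ by at most

$$\frac4A\sum|u_j|\leqslant\frac4A\{5N(N+1)U\}^{1/2}\leqslant(160N^*U)^{1/2}.$$

One of these numbers has modulus at most $\max|u_j|+\{H/(Nw)\}^{1/2}$. Also, $2^{-p}\Delta^pa_j$ is, up to sign, a convex combination of them. So some convex combination has modulus at most $Q^{1/2}$.

Now $\min\{Q,H/(Nw)\}\leqslant(\beta Q+H)/(\beta+Nw)$. Therefore

$$\|\Phi\|_\infty\leqslant\max|u_j|+\max|a_j|\leqslant\big(2\sqrt5+\sqrt{160}\big)(N^*U)^{1/2}+\Big(\frac{\beta Q+H}{\beta+Nw}\Big)^{1/2}.$$

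The Cauchy–Schwarz inequality gives the assertion for $l=\infty$, with $294$ in place of $297$. The lemma follows, because the quadratic forms $\|\Phi\circ\chi_l\|^2$ converge to $U+H$ on the finite-dimensional space $\Sigma$. □

Next we show that the space $\Sigma$ with the penalty $\beta Q$ is a limit of L-spline problems.

**Lemma 8.** *Fix $\beta>0$ and $\chi=\chi_l$ with $l<\infty$. There are operators $L_k\in\mathscr T_m$ with the following properties.*

(a) *For each $\Phi\in\Sigma$ there are $f_k\in H^m$ such that $f_k\to\Phi\circ\chi$ uniformly and $\|L_kf_k\|^2\to\beta Q(\Phi)$.*

(b) *If $\|f_k\|_{L_k}$ is bounded along a sequence of indices, then along a subsequence $f_k\to\Phi\circ\chi$ uniformly for some $\Phi\in\Sigma$, and $\beta Q(\Phi)\leqslant\liminf\|L_kf_k\|^2$.*

(c) $\displaystyle\limsup_k\kappa(L_k)\leqslant\sup_{0\ne\Phi\in\Sigma}\frac{\|\Phi\|_\infty^2}{\|\Phi\circ\chi\|^2+\beta Q(\Phi)}$.

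**Proof.** For $m=2$, put $M=D$ and $q=1$, and let $\xi_1^1<\dots<\xi_K^1$ be the $K=N$ half-integers in $(0,N)$. For $m\geqslant3$, put $M=\omega^{-1}D^2$ and $q=m-2$, and let these points be the $K=N-1$ integers in $(0,N)$.

In both cases $q\leqslant K$, and $\Sigma$ consists of the solutions of $M\Phi=h$, where $h$ is a step function that jumps only at the $\xi_i^1$. Let $c_0,\dots,c_K$ be its values. Then $c_j-c_{j-1}=-4a_j$ for $m=2$, and $c_{j-1}=-a_j$ for $m\geqslant3$. Hence $\beta Q(\Phi)=\lambda\sum_i(\Delta^qc_i)^2$ for a constant $\lambda>0$.

For $r=2,\dots,q$, choose one point $\xi_i^r$ strictly between each pair of neighbours $\xi_i^{r-1},\xi_{i+1}^{r-1}$. For $r=1,\dots,q$, let $v_r$ be a smooth positive function, depending on $k$, such that $v_r\,\mathrm dx$ converges weakly to the sum of unit masses at the $\xi_i^r$. For any $f=\Phi\circ\chi$ in $H^m$ define

$$h_0=M\Phi,\qquad h_r=h_{r-1}'/v_r,\qquad L_kf=(\lambda\chi')^{1/2}\,\big(v_q^{1/2}h_q\big)\circ\chi .$$

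Since $\mathrm d/\mathrm dx=(\chi')^{-1}\mathrm d/\mathrm dt$, we have $L_k\in\mathscr T_m$. Also $\|L_kf\|^2=\lambda\int h_q^2v_q\,\mathrm dx$.

We use the following observation, in which $\Phi$ depends on $k$. Suppose that the initial values $\Phi(0),\Phi'(0),h_0(0),\dots,h_{q-1}(0)$ converge. Suppose also that $h_{q-1}$ is uniformly bounded and converges, locally uniformly off the $\xi_i^q$, to a step function with jumps $\zeta_i$ at those points. If $q\geqslant2$, each step contains exactly one point $\xi_i^{q-1}$. So

$$h_{q-2}(x)=h_{q-2}(0)+\int_0^xh_{q-1}v_{q-1}$$

converges in the same way, and the jumps of its limit are the successive values of the limit of $h_{q-1}$. Descend to $h_0$ and solve $M\Phi=h_0$. We find that $\Phi$ converges uniformly to an element of $\Sigma$ with $\Delta^qc=\zeta$. The initial values converge to that element's $\Phi(0),\Phi'(0),c_0,\dots,\Delta^{q-1}c_0$.

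For (a), take these initial values from the given element. Let $h_q$ be a fixed continuous function whose values at the $\xi_i^q$ are the entries of $\Delta^qc$, and apply the observation.

For (b), suppose first that the initial values are bounded. By the Cauchy–Schwarz inequality, $\int|h_q|v_q$ is bounded, and its part outside any neighbourhood of the $\xi_i^q$ tends to zero. Take disjoint open intervals $O_i\ni\xi_i^q$. Along a subsequence, the initial values converge and $\int_{O_i}h_qv_q\to\zeta_i$. Since $\int_{O_i}v_q\to1$, we have $\sum\zeta_i^2\leqslant\liminf\int h_q^2v_q$. The observation now gives (b).

If the initial values were unbounded, we could divide $f_k$ by the largest of their moduli, along a subsequence on which this tends to infinity. The case just treated would then give a nonzero $\Phi\in\Sigma$ with $\|\Phi\circ\chi\|=0$, which is impossible.

For (c), apply (b) to functions with $\|f_k\|_{L_k}=1$ and $\|f_k\|_\infty^2=\kappa(L_k)$, along indices that attain the upper limit. □

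We can now bound the error of (2) from below. Let $m\geqslant1$ and $600m^2\leqslant\kappa\leqslant n$, and put

$$N=\lfloor(\kappa/600)^{\gamma-1}\rfloor\geqslant\kappa^{\gamma-1}/1200 .$$

Then $m\leqslant N\leqslant n$. Suppose that the design has $N$ holes of length $w$, with union $J$. We claim that some $L\in\mathscr T_m$ satisfies

$$\kappa(L)\leqslant\kappa,\qquad R(L)\geqslant\tfrac1{600}\min\{1,\kappa Nw\}.\tag{8}$$

We may assume that $R(L)\leqslant1$ whenever $\kappa(L)\leqslant\kappa$, since otherwise there is nothing to prove.

For $m\geqslant2$ take $\beta=2/\kappa$. Apply Lemma 8 to $\chi_l$, with $\Phi=\Psi$ in part (a), and let $l\to\infty$ with $k=k(l)$ large enough. By Lemma 7, the resulting operators satisfy $\kappa(L)\leqslant300N^*+\kappa/2\leqslant\kappa$. The resulting functions $e$ are uniformly bounded, and

$$\|e\|^2\to Nw,\qquad\|Le\|^2\to2/\kappa,\qquad\int_{J^c}e^2\to0,\qquad\|e\|_n\to0.$$

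Lemma 5 gives $\liminf R(L)\geqslant\kappa Nw/\{2(\kappa Nw+2)\}$, which implies (8).

For $m=1$ we have $N=1$. Take $L=\rho D$ with $\rho^{-2}=\kappa/(2w)$ on $J$ and $\int_0^1\rho^{-2}\leqslant\kappa-1$. Then $\|f\|_\infty\leqslant\|f\|+(\kappa-1)^{1/2}\|Lf\|$, so $\kappa(L)\leqslant\kappa$. The symmetric tent $e$ of height one on $J$ has $\|e\|^2=w/3$, $\|Le\|^2=8/\kappa$ and $\|e\|_n=0$. Lemma 5 gives $R(L)\geqslant\kappa w/\{24(\kappa w+24)\}$, and (8) follows again.

By Lemma 6, (8) applies to every design with $w=1/(20n)$.

To treat the condition on $d_1$, let $\delta\geqslant1/n$ and $w=\min\{(\delta/(2N))^{1/2},1/(\kappa N)\}$. Centre intervals of length $w$ at the points $j/(N+1)$, $1\leqslant j\leqslant N$. Start from the knots $(i-\frac12)/n$, and move those that lie in these intervals out of them by at most $w$, keeping all knots distinct. The new design has $N$ holes of length $w$. At most $N(nw+1)$ knots have moved, so

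$$d_1\leqslant\frac1{4n}+Nw^2+\frac{Nw}n\leqslant\delta .$$

Substituting the two choices of $w$ in (8) proves the following theorem.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for $m\geqslant1$ and $600m^2\leqslant\kappa\leqslant n$.*

(i) *For any $n$ distinct knots there is $L\in\mathscr T_m$ with $\kappa(L)\leqslant\kappa$ and*

$$R(L)\geqslant c\min\{1,\kappa^\gamma/n\}.$$

(ii) *For any $\delta\geqslant1/n$ there are $n$ distinct knots with $d_1\leqslant\delta$, and $L\in\mathscr T_m$ with $\kappa(L)\leqslant\kappa$, such that*

$$R(L)\geqslant c\min\{1,(\kappa^{\gamma+1}\delta)^{1/2}\}.\qquad\square$$

So neither term of (5) can be improved beyond a constant factor. In particular, for $600m^2\leqslant\kappa\leqslant(n/14)^{1/\gamma}$,

$$c\,\frac{\kappa^\gamma}{n}\ \leqslant\ \inf_{t_1<\dots<t_n}\ \sup_{L\in\mathscr T_m,\ \kappa(L)\leqslant\kappa}R(L)\ \leqslant\ 56\,\frac{\kappa^\gamma}{n}.$$

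Finally we show that, for $m\geqslant2$, the variance term of (2) breaks down completely once $\kappa$ reaches a constant multiple of $n^{1/\gamma}$. Let $n\geqslant m^3$, fix the knots, and let $B>0$. Put $N=\lceil n^{1-1/\gamma}\rceil$, so that $m\leqslant N\leqslant n-2$. Take $N$ holes of length $w=1/(20n)$.

Since $n\geqslant N+2$, two knots lie in the same $P_j$. Their images $\alpha<\alpha'$ under $\chi_l$ both tend to $j$, where $\Psi'$ is continuous and $|\Psi'(j)|=A\geqslant2$. So for large $l$,

$$|\Psi(\alpha')-\Psi(\alpha)|\geqslant\alpha'-\alpha>0.\tag{9}$$

Apply Lemma 7 with $\beta=0$. As $\Sigma$ is finite-dimensional, there is a $C_0$ such that, for all large $l$, every $\Phi\in\Sigma$ has Lipschitz constant at most $C_0\|\Phi\circ\chi_l\|$.

Consider the data vector $z_i=\Psi(\chi_l(t_i))$, which tends to zero as $l\to\infty$. Fix $l$ so large that the above statements hold and

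$$nB\|z\|_n^2/\sigma^2\leqslant(4C_0)^{-2}.$$

Then fix $\beta>0$ with $4(n\beta)^{1/2}\leqslant\alpha'-\alpha$, and take the operators of Lemma 8. By part (c), for large $k$,

$$\kappa(L_k)\leqslant300N^*+\frac1{Nw}\leqslant1220\,n^{1/\gamma}.$$

Suppose that the integrated variance $(\sigma^2/n)\int\|W_t\|_n^2\,\mathrm dt$ is at most $B$ for infinitely many $k$. Let $f_k$ be the $L_k$-spline fitted to $z$. For these $k$,

$$\|f_k\|^2\leqslant\|z\|_n^2\int\|W_t\|_n^2\,\mathrm dt\leqslant(4C_0)^{-2}.$$

Comparing $f_k$ in (1) with the approximants of $\Psi\circ\chi_l$ from part (a) gives

$$\limsup\big(\|f_k-z\|_n^2+\|L_kf_k\|^2\big)\leqslant\beta .$$

By part (b), there is a $\Phi\in\Sigma$ with Lipschitz constant at most $1/4$ and $\|\Phi\circ\chi_l-z\|_n^2\leqslant\beta$. But then

$$|\Psi(\alpha')-\Psi(\alpha)|\leqslant\tfrac14(\alpha'-\alpha)+2(n\beta)^{1/2}\leqslant\tfrac34(\alpha'-\alpha),$$

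contrary to (9). This proves our last result.

**Theorem 3.** *Let $m\geqslant2$ and $n\geqslant m^3$. For any $n$ distinct knots and any $B>0$, there is $L\in\mathscr T_m$ with $\kappa(L)\leqslant1220\,n^{1/\gamma}$ and*

$$\int_0^1\operatorname{Var}\hat g(t)\,\mathrm dt>B.$$

*For this operator the variance term of (2) is everywhere at most $1220\,\sigma^2n^{-1/3}$ if $m=2$, and at most $1220\,\sigma^2n^{-1/2}$ if $m\geqslant3$.* □

**Remark.** Neither restriction in the definition of $\mathscr T_m$ can simply be dropped from Theorem 1. Fix any $n\geqslant3$ distinct knots and a small $\epsilon>0$.

First, let $Lf=k(f/u)'$, where $u$ is smooth, $0<u\leqslant1$, $u(t_i)=\epsilon$ and $\|u\|^2\geqslant1/2$. This operator is Tchebycheffian but does not annihilate constants.

Second, let $L=kD(D^2+\vartheta^2)$ and $u=\sin\vartheta t$. This operator annihilates constants but has an oscillating null space. By Dirichlet's approximation theorem, there are arbitrarily large $\vartheta$ with all $|u(t_i)|<\epsilon$. A slight change of $\vartheta$, if necessary, makes the solution of (1) unique.

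In both cases, as $k\to\infty$, $G(t,t)$ decreases to the diagonal of the projection kernel of the null space of $L$, uniformly by Dini's theorem. So $\kappa(L)\leqslant4$ for large $k$ (and large $\vartheta$). On the other hand $u(t)=\langle W_t,u\rangle_n$. The integrated variance is therefore at least $\sigma^2\|u\|^2/(n\epsilon^2)$, which is unbounded as $\epsilon\to0$.

## References

Abramovich, F.P. (1993), The asymptotic mean squared error of L-smoothing splines, *Statist. Probab. Lett.* **18**, 179–182.

Abramovich, F. and V. Grinshtein (1999), Derivation of equivalent kernel for general spline smoothing: a systematic approach, *Bernoulli* **5**, 359–379.

Cohen, A., M.A. Davenport and D. Leviatan (2013), On the stability and accuracy of least squares approximations, *Found. Comput. Math.* **13**, 819–834.

Cox, D.D. (1983), Asymptotics for M-type smoothing splines, *Ann. Statist.* **11**, 530–551.

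Eggermont, P.P.B. and V.N. LaRiccia (2006), Uniform error bounds for smoothing splines, in: *High Dimensional Probability*, IMS Lecture Notes Monogr. Ser. **51**, 220–237.

Hobby, C.R. and J.R. Rice (1965), A moment problem in $L_1$ approximation, *Proc. Amer. Math. Soc.* **16**, 665–670.

Kimeldorf, G.S. and G. Wahba (1971), Some results on Tchebycheffian spline functions, *J. Math. Anal. Appl.* **33**, 82–95.

Limonova, I. and V. Temlyakov (2022), On sampling discretization in $L_2$, *J. Math. Anal. Appl.* **515**, 126457.

Nychka, D. (1995), Splines as local smoothers, *Ann. Statist.* **23**, 1175–1197.

Pinkus, A. (1985), *n-Widths in Approximation Theory* (Springer, Berlin).

Schoenberg, I.J. (1973), *Cardinal Spline Interpolation* (SIAM, Philadelphia, PA).

Silverman, B.W. (1984), Spline smoothing: the equivalent variable kernel method, *Ann. Statist.* **12**, 898–916.

Speckman, P. (1981), The asymptotic integrated mean square error for smoothing noisy data by splines, preprint, Univ. of Oregon (Eugene, OR).

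Wang, X., P. Du and J. Shen (2013), Smoothing splines with varying smoothing parameter, *Biometrika* **100**, 955–970.
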